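\documentclass[a4paper,10pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}
\newtheorem{definition}[theorem]{\sc Definition}
\newtheorem{corollary}[theorem]{\sc Corollary}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}

\title{The optimal size of convex dual representations for Lipschitz Partially Observable Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laschos, Obermayer, Shen and Stannat approximate the value function of a partially observable Markov decision process (POMDP) by a supremum of integrals over an uncountable set of Lipschitz functions, and ask for a finite substitute. We determine how small a substitute can be if it is a linear program, a semidefinite program or an input-convex maxout network. Suppose that the data are Lipschitz, the reward is bounded, the actions form a compact subset of $\mathbb R^k$, and there are finitely many observations. Then uniform accuracy $\eps$ is reached with size $\exp((kc+o(1))\log^2(1/\eps))$, where $c$ is an explicit function of the discount factor and of the Wasserstein-1 Lipschitz constant $L\ge1$ of the transitions. For every choice of these parameters we construct one POMDP on the unit interval for which none of the three representations does better. In particular, polynomial size is impossible, and the constant $kc$ is exact.
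\end{abstract}

\section{Introduction}

Since \citet{ss}, many algorithms for partially observable Markov decision processes (POMDPs) have stored the value function as a maximum of linear functions of the belief. \citet{loss} carried this representation to a Polish state space $\mathsf X$ by a conjugate duality between the Wasserstein-1 space $\mathscr P_1(\mathsf X)$ and the space $\mathscr L(\mathsf X)$ of Lipschitz functions. Their set iteration approximates the optimal value $\phi^*$ by
\begin{equation}\label{eq:dual}
 \phi_{\mathcal N}(\mu)=\sup_{f\in\mathcal N}\int f\,d\mu,\qquad \mathcal N\subset\mathscr L(\mathsf X).
\end{equation}
The sets $\mathcal N$ are uncountable. They leave a computable version open, and point to neural networks as a possible route.

Their sets are convex, however, and an uncountable convex set may have a short description. In this paper we ask how short it can be.

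\begin{definition}
(a) A \emph{semidefinite lift of size $R$} is a set $\mathcal N=\{f_U\mid U\in\mathcal U\}$ with $f_U(x)=\tr(\Phi(x)U)$. Here $\Phi$ is a symmetric $R\times R$ matrix with entries in $\mathscr L(\mathsf X)$, and $\mathcal U\ne\emptyset$ is the intersection of the positive semidefinite cone with an affine subspace. The lift is \emph{linear} if all matrices in $\mathcal U$ are diagonal.

(b) A \emph{convex network} is a finite sequence of functions
\[
 V_i(\mu)=\max_{e\in E_i}\Big(\int f_e\,d\mu+\sum_{i'<i}b_{ei'}V_{i'}(\mu)\Big),\qquad f_e\in\mathscr L(\mathsf X),\quad b_{ei'}\ge0,
\]
with disjoint, finite, nonempty sets $E_i$. Its output is the last function and its size is $\sum_i|E_i|$.
\end{definition}

Part (b) includes the input-convex ReLU networks of \citet{amos} and their maxout versions, of any depth, with arbitrary Lipschitz statistics of $\mu$ as inputs. Let $\Lambda_{\rm sdp}(\eps)$, $\Lambda_{\rm lp}(\eps)$ and $\Lambda_{\rm net}(\eps)$ be the least sizes for which \eqref{eq:dual}, respectively the output of the network, is within $\eps$ of $\phi^*$ on all of $\mathscr P_1(\mathsf X)$. By Lemma \ref{lm:net} in the Appendix,
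\begin{equation}\label{eq:order}
 \Lambda_{\rm sdp}(\eps)\le\Lambda_{\rm lp}(\eps)\le\Lambda_{\rm net}(\eps).
\end{equation}

We consider POMDPs with discount factor $\alpha\in(0,1)$, reward $r$, transition kernel $P$ and observation kernel $Q$ (see Section \ref{sec:setup}) of the following kind.

\begin{assumption}\label{as}
The space $(\mathsf X,d)$ is Polish, the action space $\mathsf A\subset\mathbb R^k$ is compact, the observation space $\mathsf Y$ is finite, and $P$ takes values in $\mathscr P_1(\mathsf X)$. There are constants $L\ge1$ and $C_0$ such that $|r|\le C_0$ and
\begin{align*}
 W_1(P(\cdot|x,a),P(\cdot|x',a'))&\le L\,d(x,x')+C_0|a-a'|,\\
 |r(x,a)-r(x',a')|+\sum_y|Q(y|x,a)-Q(y|x',a')|&\le C_0\big(d(x,x')+|a-a'|\big).
\end{align*}
\end{assumption}

Put $\gamma=\log(1/\alpha)$, $\lambda=\log L$ and
\begin{equation}\label{eq:c}
 c(\alpha,L):=\max_{0\le\tau\le1/\gamma}\Big(\tau(1-\gamma\tau)+\frac{\lambda\tau^2}2\Big)
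 =\begin{cases}\dfrac1{2\log(1/(\alpha^2L))}&\text{if }\alpha L\le1,\\[10pt]
 \dfrac{\log L}{2\log^2(1/\alpha)}&\text{if }\alpha L\ge1.\end{cases}
\end{equation}
Our main result is the following lower bound.

\begin{theorem}\label{th:lower}
Let $\alpha\in(0,1)$, $L\ge1$ and $k\ge1$. There is a POMDP satisfying Assumption \ref{as}, with $\mathsf X=[0,1]$, $\mathsf A=[0,1]^k$, deterministic transitions and a single observation, such that
\[
 \log\Lambda_{\rm sdp}(\eps)\ge\big(k\,c(\alpha,L)-o(1)\big)\log^2(1/\eps)\qquad\text{as }\eps\to0.
\]
\end{theorem}

The POMDP does not depend on $\eps$. The bound is matched by an explicit recursion, whatever the dimension of $\mathsf X$.

\begin{theorem}\label{th:upper}
Every POMDP satisfying Assumption \ref{as} has
\[
 \log\Lambda_{\rm net}(\eps)\le k\,c(\alpha,L)\log^2(1/\eps)+O\big(\log(1/\eps)\log\log(1/\eps)\big).
\]
\end{theorem}

Together with \eqref{eq:order}, the two theorems give the worst case exactly.

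\begin{corollary}
Fix $\alpha$, $L\ge1$ and $k\ge1$, and let $\Lambda$ be any of $\Lambda_{\rm sdp},\Lambda_{\rm lp},\Lambda_{\rm net}$. Under Assumption \ref{as}, the largest possible value of $\limsup_{\eps\to0}\log\Lambda(\eps)/\log^2(1/\eps)$ is $k\,c(\alpha,L)$. It is attained, as a limit, on $\mathsf X=[0,1]$.
\end{corollary}

\begin{example}
Let $L=1$. The natural discretization uses mesh $\eps\alpha^{-t}$ for the action at time $t$. Its decision tree has constant $k/(2\gamma)$ in the exponent, whereas $k\,c(\alpha,1)=k/(4\gamma)$. So the size of the tree can be reduced to about its square root, and in general no further. The saving comes from gradually forgetting the last digits of old actions. When $\alpha L\ge1$, old actions do not lose their influence. This accounts for the two cases in \eqref{eq:c}.
\end{example}

Both theorems also hold in the weighted norm of \citet{loss}, since their weight is at least $1$ and is bounded when $\mathsf X=[0,1]$. Our example meets their assumptions with any weight $1+\kappa x$, $0<\kappa<1/\alpha-1$. Theorem \ref{th:lower} therefore applies to every version of their set iteration that stores its sets as lists, lifts or convex networks. It does not cover networks with negative inner weights, or programs built after the belief is known.

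\paragraph{Preliminaries} We write $[m]=\{1,\dots,m\}$ and use the maximum norm on $\mathbb R^k$. Expectations over finite sets are uniform, and $\|\cdot\|$ is the Frobenius norm. Every function on $\{\pm1\}^N$ is a unique linear combination of the characters $y^J=\prod_{i\in J}y_i$. Its \emph{spectrum} is the family of sets $J$ that occur, and its \emph{degree} is their largest size.

\section{A lower bound for semidefinite factorizations}

\subsection{Tables and codes}

Let $\Omega=\Omega_1\times\dots\times\Omega_m$ be a product of finite sets, whose factors we call \emph{blocks}. A \emph{table} $\xi$ has an entry $\xi_{i,c}\in\Omega_i$ in each cell $(i,c)\in[m]\times[q]$. A \emph{code} $z\in[q]^m$ selects from it the point $\xi_z=(\xi_{1,z_1},\dots,\xi_{m,z_m})\in\Omega$. Later on, tables will be beliefs and codes will be action sequences.

\begin{theorem}\label{th:psd}
Let $K$ be a sufficiently large integer, $w=2K^9$, $m\ge w$ odd, and $\delta=m^{-4K^9}$. There are a product $\Omega$ of $m$ blocks and a function $\psi:\Omega\to[0,1]$ with the following properties.
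\begin{enumerate}[(i)]
\item $\psi=\sum_{I\subset[m],|I|=w}\psi_I$, where $\psi_I$ depends only on the blocks in $I$ and $|\psi_I|\le1$.
\item Let $q\ge2$. If positive semidefinite $R\times R$ matrices $A_\xi,B_z$ satisfy $|\tr(A_\xi B_z)-\psi(\xi_z)|\le\delta$ for all tables and codes, then
\[
 R\ge2^{-17}\delta^2\Big(\frac q{jm}\Big)^{\lceil(1-2/K)m\rceil},\qquad\text{where } j=\big\lceil16\delta^{-1}\log(2^{10}q^m\delta^{-2})\big\rceil.
\]
\end{enumerate}
\end{theorem}

In our application this gives $R\ge q^{(1-o(1))m}$, nearly the number of codes. The proof follows the strategy of \citet{lrs}: separate $\psi$ from the squares of low degree, and transfer the separation to matrices. Their bound, for Boolean blocks, has exponent at most $m/4$, which would not determine the constant in Theorem \ref{th:lower}. We gain one factor of $2$ from the choice of $\psi$, and another from the normalization of the matrices. Nearly maximal bounds for exact linear lifts in low dimension are due to \citet{ksz}. For recent exponential bounds on semidefinite formulations, see \citet{recent}.

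\subsection{A separation theorem on the cube}

Let $N$ be odd. On $\{\pm1\}^N$ put $S(y)=\frac12\sum_iy_i$ and $u=S^2-\frac14$. The $N+1$ values of $S$ lie in $\mathbb Z+\frac12$, so $u\ge0$. We use the following result of \citet{grig}. In this form it follows by applying Blekherman's theorem \citep[Theorem 2.4]{lpwy} to the symmetrization of $g^2$.

\begin{theorem}\label{th:grig}
Let $g$ have degree less than $N/2$. Let $G$ be the univariate polynomial of degree at most $N$ with $G(s)=\E[g^2\mid S=s]$ for all values $s$ of $S$. Then $G(0)\ge0$.
\end{theorem}

We need a localized version that is dominated by a function of low degree.

\begin{lemma}\label{lm:cube}
Let $K\ge1$, and let $b$ be an odd integer with $N/(48K)\le b\le N/(24K)$. There are functions $D_1,\nu$ on $\{\pm1\}^N$ such that
\begin{enumerate}[(i)]
\item $|D_1|\le\nu\le\sqrt{N+1}$ and $\deg\nu\le4b$;
\item $\E[D_1g^2]\ge0$ whenever $\deg g\le6Kb$;
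\item $\E[D_1u]=-\frac14$, and $\beta:=\E[\nu u]$ satisfies $\frac14\le\beta\le CK^3$ with an absolute constant $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lagrange interpolation at the values of $S$ gives $G(0)=\sum_sc_sG(s)$ for $\deg G\le N$, with
\[
 |c_s|=\frac{(N!!)^2\,2^{-N-1}}{|s|\,(N/2+s)!\,(N/2-s)!}.
\]
Let $D_0$ equal $c_s/\mathbb P(S=s)$ on $\{S=s\}$. The central binomial probability $p=\max_s\mathbb P(S=s)=N!!/(N+1)!!$ is at most $(N+1)^{-1/2}$. Hence
\[
 |D_0|=\frac{(N!!)^2}{2|S|\,N!}=\frac{(N+1)p}{2|S|}\le\sqrt{N+1}.
\]
Theorem \ref{th:grig} says that $\E[D_0g^2]\ge0$ for $\deg g<N/2$.

Put $\kappa=N/(2b)\in[12K,24K]$ and $h(s)=\kappa\,T_b(2s/N)/s$, where $T_b$ is the Chebyshev polynomial. As $b$ is odd, $h$ is a polynomial of degree $b-1$ and $|T_b(\sin\vartheta)|=|\sin b\vartheta|$. Therefore $|h(0)|=1$, and $|h(s)|\le\min(1,\kappa/|s|)$ for $|s|\le N/2$. Define
\[
 D_1=D_0\,h(S)^4,\qquad \nu=\sqrt{N+1}\,h(S)^4 .
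\]
Then (i) holds. For (ii), note that $\deg(h(S)^2g)\le8Kb\le N/3$. Interpolating $h(s)^4(s^2-\frac14)$ gives $\E[D_1u]=-\frac14$, and then (i) gives $\beta\ge\frac14$. Finally,
\[
 \beta\le\sum_{s\in\mathbb Z+1/2}s^2\min(1,\kappa^4/s^4)=O(\kappa^3).\qedhere
\]
\end{proof}

\subsection{A separation theorem on a product of cubes}

We next treat functions whose degree may be large, but whose spectrum consists of a few clusters. Take $M=K^6$ groups of variables $y_1,\dots,y_M\in\{\pm1\}^N$. For sets $J,J'$ of variables, let $\Delta_\rho(J,J')$ count the variables of group $\rho$ in the symmetric difference $J\triangle J'$. Balls refer to the metric $\Delta=\max_\rho\Delta_\rho$. With $D_1,\nu$ from Lemma \ref{lm:cube}, put
\[
 \Theta_\rho=D_1(y_\rho)\prod_{\sigma\ne\rho}\nu(y_\sigma),\qquad
 \Theta_0=\prod_\sigma\nu(y_\sigma),\qquad
 D_2=K^2\Theta_0+\sum_{\rho=1}^M\Theta_\rho .
\]

\begin{lemma}\label{lm:product}
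If the spectrum of $g$ is covered by at most $K$ balls of radius $b$, then $\E[D_2g^2]\ge0$. If $K$ is sufficiently large, then $\E[D_2\prod_\rho u(y_\rho)]\le-4^{-M}$.
\end{lemma}

\begin{proof}
Call two centres \emph{close in group $\sigma$} if their $\Delta_\sigma$-distance is at most $6b$. Call a group $\rho$ \emph{bad} if some pair of centres fails to be close in $\rho$ and is close in every other group. A pair makes at most one group bad, so there are at most $K^2$ bad groups. Since $|\Theta_\rho|\le\Theta_0$, the term $K^2\Theta_0$ compensates for all of them. It remains to prove $\E[\Theta_\rho g^2]\ge0$ when $\rho$ is not bad.

Join two centres if they are close in all groups. Assign each set in the spectrum to one ball containing it, and split $g=\sum_Cg_C$ according to the connected components $C$ of this graph.

Suppose that $J,J'$ belong to different components. As $\rho$ is not bad, their centres fail to be close in some group $\sigma\ne\rho$. Hence $\Delta_\sigma(J,J')>4b\ge\deg\nu$, and averaging over $y_\sigma$ gives $\E[\Theta_\rho y^Jy^{J'}]=0$. Thus $\E[\Theta_\rho g^2]=\sum_C\E[\Theta_\rho g_C^2]$.

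If $J_C$ is a centre in $C$, then $y^{J_C}g_C$ has degree at most $6b(K-1)+b\le6Kb$ in $y_\rho$, and its square is $g_C^2$. Fixing the other groups and applying Lemma \ref{lm:cube}(ii), we get $\E[\Theta_\rho g_C^2]\ge0$.

For the second claim, the expectation equals $\beta^{M-1}(K^2\beta-M/4)$. Here $\beta\ge\frac14$, and $K^2\beta-M/4\le CK^5-K^6/4\le-1$ for large $K$.
\end{proof}

\subsection{Connecting clusters and blocks}

When the blocks are cubes, the \emph{block degree} of a function is the largest number of blocks met by a set in its spectrum. We now replace each variable by a parity of variables in several blocks, a device familiar from proof complexity. This turns a bound on the block degree into a clustered spectrum. A related effect appears in the quantum algorithm for sums of \citet{mp}.

\begin{proposition}\label{pr:blocks}
For $K,m,\delta$ as in Theorem \ref{th:psd}, there are cubes $\Omega_1,\dots,\Omega_m$, a function $\psi:\Omega\to[0,1]$ satisfying Theorem \ref{th:psd}(i), and $D:\Omega\to[-1,1]$, such that $\E[D\psi]\le-2\delta$ and $\E[Dg^2]\ge0$ for all $g$ of block degree less than $(1-2/K)m$.
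\end{proposition}

\begin{proof}
Step 1. Let $N=m^{K^3}$, which is odd, and choose $b$ as in Lemma \ref{lm:cube}. Index the $N$ variables of each group by the tuples $\tau\in[m]^{K^3}$. For each $\rho,\tau$ introduce new signs $x_{\rho,\tau,1},\dots,x_{\rho,\tau,K^3}$, place $x_{\rho,\tau,p}$ in block $\tau_p$, and set $y_{\rho,\tau}=\prod_px_{\rho,\tau,p}$. This defines $\Omega$, and $y$ is uniform when $x$ is. Let
\[
 \psi=N^{-2M}\prod_\rho u(y_\rho),\qquad D=\frac{D_2(y)}{(M+K^2)(N+1)^{M/2}}.
\]
The coefficients of $u$ have absolute sum at most $N^2$, so those of $\psi$ have absolute sum at most $1$. Each monomial of $\psi$ meets at most $2MK^3=w$ blocks. Assigning it to one $w$-element set containing these blocks gives (i). Lemma \ref{lm:cube}(i) gives $|D|\le1$. For large $K$, Lemma \ref{lm:product} gives $\E[D\psi]\le-2N^{-4M}=-2\delta$.

Step 2. The characters $y^J$ form a subgroup of the characters of $x$. Choose a representative $\chi$ of each coset and write $g=\sum_\chi\chi\,g_\chi(y)$. Since $D$ is a function of $y$,
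\[
 \E[Dg^2]=\sum_\chi\E[Dg_\chi^2].
\]
Fix $\chi$. For $J$ in the spectrum of $g_\chi$, let $Z_J$ be the set of blocks not met by the character $\chi y^J$. By hypothesis $|Z_J|>2m/K$.

If $(\rho,\tau)\in J\triangle J'$, then each $x_{\rho,\tau,p}$ occurs in exactly one of $\chi y^J$ and $\chi y^{J'}$. So no entry of $\tau$ lies in $Z_J\cap Z_{J'}$, and
\[
 \Delta(J,J')\le\big(1-|Z_J\cap Z_{J'}|/m\big)^{K^3}N.
\]
Among any $K$ subsets of $[m]$ of size greater than $2m/K$, two share at least $2m/K^2$ elements. This follows from $m\ge\sum_i|Z_i|-\sum_{i<i'}|Z_i\cap Z_{i'}|$. Therefore, among any $K$ sets in the spectrum of $g_\chi$, two are at distance at most $e^{-2K}N\le b$.

A maximal subfamily with mutual distances greater than $b$ thus has fewer than $K$ members. The balls of radius $b$ around them cover the spectrum, and Lemma \ref{lm:product} gives $\E[Dg_\chi^2]\ge0$.
\end{proof}

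\subsection{Proof of the factorization theorem}

\begin{proof}[Proof of Theorem \ref{th:psd}]
Take $\psi,D$ from Proposition \ref{pr:blocks} and write $m'=\lceil(1-2/K)m\rceil$. We may assume $R\le q^m$. For each fixed $z$, the point $\xi_z$ is uniform in $\Omega$, so
\begin{equation}\label{eq:neg}
 \E_\xi[D(\xi_z)\tr(A_\xi B_z)]\le-\delta.
\end{equation}

Step 1. Compress all matrices to the range of $\bar B=\E_zB_z$. Then replace $B_z$ by $\bar B^{-1/2}B_z\bar B^{-1/2}$ and $A_\xi$ by $\bar B^{1/2}A_\xi\bar B^{1/2}$. This preserves $\tr(A_\xi B_z)$, does not increase the size, and makes $\E_zB_z$ the identity. Consequently $\tr A_\xi\le2$, and the set $\mathcal G=\{z\mid\tr B_z\le2R\}$ contains at least half of the codes. Define
\[
 \Gamma(\xi)=\E_z\big[\mathbf 1_{\mathcal G}(z)D(\xi_z)B_z\big].
\]
Its eigenvalues lie in $[-1,1]$, and $\E\tr(A_\xi\Gamma(\xi))\le-\delta/2$ by \eqref{eq:neg}. So the negative part of its least eigenvalue has mean at least $\delta/4$. With probability at least $\delta/8$, that eigenvalue is therefore at most $-\delta/8$.

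Step 2. Put $V=(\mathrm{Id}-\Gamma)^j$ and $v=\E\tr V^2$. Then $v\ge(\delta/8)(1+\delta/8)^{2j}$. For $s\in[-1,1]$,
\[
 (s+\delta/32)(1-s)^{2j}\le2(1+\delta/32)^{2j},
\]
because the left side is nonpositive when $s\le-\delta/32$. Summing over the eigenvalues, we obtain
\begin{equation}\label{eq:up}
 \E\tr(\Gamma V^2)\le-\frac\delta{32}v+2R(1+\delta/32)^{2j}\le-\frac\delta{64}v.
\end{equation}
The last step uses $(1+\delta/8)/(1+\delta/32)\ge e^{\delta/32}$ and $e^{j\delta/16}\ge2^{10}R/\delta^2$.

Step 3. Expand $V$ in the characters of the table. Each character that occurs meets at most $jm$ cells. For a code $z$, let $V_z$ be the part of $V$ formed by the characters that meet at least $m'$ of the cells $(i,z_i)$. For a fixed character, this happens with probability at most $(jm/q)^{m'}$ over $z$.

Put $Y=\mathbf 1_{\mathcal G}(z)B_z^{1/2}V$ and $Y'=\mathbf 1_{\mathcal G}(z)B_z^{1/2}V_z$. The normalization of Step 1 and Parseval's identity give
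\[
 \E_{z,\xi}\|Y\|^2\le v,\qquad \E_{z,\xi}\|Y'\|^2\le\zeta^2v,\qquad\text{where }\zeta=\big(2R(jm/q)^{m'}\big)^{1/2}.
\]
Fix $z$ and the entries of the cells that it does not select. Each entry of $Y-Y'$ is then a function of $\xi_z$ of block degree less than $(1-2/K)m$. Hence $\E[D(\xi_z)\|Y-Y'\|^2]\ge0$. Since $|D|\le1$, the Cauchy--Schwarz inequality yields
\[
 \E\tr(\Gamma V^2)=\E_{z,\xi}\big[D(\xi_z)\|Y\|^2\big]\ge-(2\zeta+\zeta^2)v.
\]
Comparison with \eqref{eq:up} gives $\zeta\ge\delta/192$, which implies the bound on $R$.
\end{proof}

\section{POMDPs}

\subsection{Outline and related literature}

For continuous states with discrete actions and observations, \citet{porta} showed that finite-horizon values are piecewise linear and convex. \citet{hsu} bound the cost of planning by covering numbers of sets of beliefs, and \citet{kby} study finite approximations of continuous models. \citet{kes} give lower bounds on the loss of finite-memory controllers. We are not aware of earlier lower bounds on lifts of the value function of a fixed POMDP as $\eps\to0$.

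Dynamic programs and game trees have long been written as linear programs \citep{mrc,kmv}. The use of lifts to bound the size of input-convex networks is due to \citet{hl}. In this section we prove Theorem \ref{th:upper} by a dynamic program that coarsens its record of past actions as time goes on. Section \ref{sec:example} shows that this coarsening is optimal.

\subsection{Setup}\label{sec:setup}

The initial state $X_0$ has law $\mu$. A policy $\pi$ chooses $A_t=\pi_t(Y_1,\dots,Y_t)$. Then $X_{t+1}$ is drawn from $P(\cdot|X_t,A_t)$ and $Y_{t+1}$ from $Q(\cdot|X_{t+1},A_t)$. As in the optimality equation of \citet{loss}, $\mu$ is the belief at the moment of the first action. We put
\[
 J_t(\pi,\mu)=\E^\pi_\mu\, r(X_t,A_t),\qquad \phi^*(\mu)=\sup_\pi\sum_{t\ge0}\alpha^tJ_t(\pi,\mu).
\]
The following estimate is proved in the Appendix.

\begin{lemma}\label{lm:stab}
Under Assumption \ref{as}, if $|\pi_s-\pi'_s|\le\delta_s$ everywhere for $s=0,\dots,t$, then
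\[
 |J_t(\pi,\mu)-J_t(\pi',\mu)|\le C(t+1)\sum_{s\le t}L^{t-s}\delta_s,
\]
where $C$ depends only on $C_0$.
\end{lemma}

\subsection{Value iteration with forgetting}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $n=\log(1/\eps)$ and $T=\lfloor n/\gamma\rfloor$. For $0\le s\le t\le T$, let $\delta_{s,t}$ be the largest power of $2$ not exceeding
\begin{equation}\label{eq:mesh}
 \min_{t\le t'\le T}\eps\,\alpha^{-t'}L^{s-t'}.
\end{equation}
It is at most $1$ and is nondecreasing in $t$. Let $\mathcal C_{s,t}$ be the partition of $\mathsf A$ by half-open dyadic cubes of side $\delta_{s,t}$, and fix a representative in each part. Every part of $\mathcal C_{s,t}$ lies in one part of $\mathcal C_{s,t+1}$.

Step 1. A \emph{node} at time $t$ consists of observations $y_1,\dots,y_t$ and, for each $s<t$, a part of $\mathcal C_{s,t}$. Given a node $\sigma$ and a part $\mathsf C\in\mathcal C_{t,t}$, let $a_0,\dots,a_t$ be the corresponding representatives. Define
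\[
 f_{\sigma,\mathsf C}(x_0)=\alpha^t\int r(x_t,a_t)\prod_{s=0}^{t-1}Q(y_{s+1}|x_{s+1},a_s)\,P(dx_{s+1}|x_s,a_s).
\]
This function is Lipschitz, because multiplication by $Q$ and integration against $P$ preserve bounded Lipschitz functions. Let $\sigma^+(\mathsf C,y)$ be the node at time $t+1$ obtained by appending $\mathsf C$ and $y$, and passing to the coarser partitions. The recursion
\[
 V_\sigma(\mu)=\max_{\mathsf C\in\mathcal C_{t,t}}\Big(\int f_{\sigma,\mathsf C}\,d\mu+\sum_yV_{\sigma^+(\mathsf C,y)}(\mu)\Big),
\]
with the sum omitted for $t=T$, is a convex network. Its output $V_\emptyset$ belongs to the empty node.

Step 2. For a policy $\pi$, let $\pi^{(t)}$ replace each value of $\pi_s$, $s\le t$, by its representative in $\mathcal C_{s,t}$. Since the partitions are nested, the nodes visited by $\pi$ follow the rule $\sigma\mapsto\sigma^+$. Backward induction gives
\[
 V_\emptyset(\mu)=\max_\pi\sum_{t\le T}\alpha^tJ_t(\pi^{(t)},\mu),
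\]
the maximum being attained by playing the representative of a maximizing part at each node. We have $\alpha^tL^{t-s}\delta_{s,t}\le\eps$ and $\alpha^{T+1}\le\eps$. By Lemma \ref{lm:stab}, uniformly in $\mu$,
\[
 |V_\emptyset(\mu)-\phi^*(\mu)|\le C(T+1)^3\eps+\frac{C_0\eps}{1-\alpha}.
\]

Step 3. The minimum in \eqref{eq:mesh} is attained at an index $t'\in\{t,T\}$ that does not depend on $s$. All summands below are nonnegative, so
\[
 \sum_{s\le t}\log\frac1{\delta_{s,t}}\le\sum_{s\le t'}\big(n-\gamma t'+\lambda(t'-s)+\log2\big)\le c(\alpha,L)\,n^2+O(n).
\]
Since $|\mathcal C_{s,t}|=O(\delta_{s,t}^{-k})$, the network has size at most
\begin{equation}\label{eq:size}
 |\mathsf Y|^T\exp\big(k\,c(\alpha,L)\,n^2+O(n)\big).
\end{equation}
Finally, replace $\eps$ by $\eps/\log^4(1/\eps)$.
\end{proof}

\paragraph{An extension: $Q$ has a Lipschitz density} Suppose instead that $\mathsf Y\subset\mathbb R^{k'}$ is compact, and that $Q$ has a density with respect to a probability measure which is Lipschitz in $(y,x,a)$. Split $\mathsf Y$ into $O(\eps^{-k'})$ parts of diameter at most $\eps$, and average the density over each part. This changes $Q$ by $O(\eps)$ in total variation, and hence changes $\phi^*$ by $O(\eps)$.

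In the new model, the position of an observation inside its part is independent noise, so only the part matters. The resulting finite-observation model satisfies Assumption \ref{as} with constants independent of $\eps$. By \eqref{eq:size},
\[
 \log\Lambda_{\rm net}(\eps)\le\big(k\,c(\alpha,L)+k'/\gamma+o(1)\big)\log^2(1/\eps).
\]
For $k\ge1$, the worst-case order $\log^2(1/\eps)$ is thus the same in this class.

\section{An extremal POMDP on the unit interval}\label{sec:example}

As in \citet{pt}, the hidden initial state selects a clause, and the actions spell an assignment. Here one Lipschitz model has to contain the clauses for all accuracies. They must also read almost every digit that the network of the previous section remembers at its widest stage.

\subsection{The dynamics}

\begin{lemma}\label{lm:dyn}
Let $L\ge1$. For each integer $\ell\ge2$, put $\omega_\ell=1/(108\ell^5)$, and let an integer $0\le t_\ell\le\ell$ and $1$-Lipschitz functions $h_{\ell,s}:\mathsf A\to[0,\infty)$, $0\le s<t_\ell$, be given. There are distinct points $x_\ell\in[0,1]$, a $1$-Lipschitz reward $r:[0,1]\to[0,1]$, and a map $F:[0,1]\times\mathsf A\to[0,1]$ with
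\[
 |F(x,a)-F(x',a')|\le L|x-x'|+|a-a'|,
\]
such that the trajectory $X_0=x_\ell$, $X_{s+1}=F(X_s,a_s)$ has total discounted reward
\begin{equation}\label{eq:reward}
 \alpha^{t_\ell}\min\Big(\omega_\ell,\ \max_{s<t_\ell}L^{t_\ell-1-s}h_{\ell,s}(a_s)\Big).
\end{equation}
An empty maximum is $0$.
\end{lemma}

\begin{proof}
For integers $s\ge0$ put $p_{\ell,s}=(\ell+s+1/\ell)^{-1}$ and $x_\ell=p_{\ell,0}$. Let $\mathsf I_{\ell,s}$ be the closed interval with left endpoint $p_{\ell,s}$, of length $\omega_\ell$ if $s\le t_\ell$ and of length $0$ otherwise. On these intervals define
\[
 F(p_{\ell,s}+v,a)=p_{\ell,s+1}+\begin{cases}\min\big(\omega_\ell,\max(Lv,h_{\ell,s}(a))\big)&\text{if }s<t_\ell,\\0&\text{if }s\ge t_\ell,\end{cases}
\]
and $r(p_{\ell,s}+v)=v\,\mathbf 1_{\{s=t_\ell\}}$. Formula \eqref{eq:reward} follows by induction. The Lipschitz bounds are clear within each interval.

Consider two different pairs $(\ell,s),(\ell',s')$. Write $u=1/p_{\ell,s}$ and $u'=1/p_{\ell',s'}$, and let $\omega$ be the larger of the two lengths. We claim that
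\begin{equation}\label{eq:gap}
 \Big|\frac1u-\frac1{u'}\Big|-\Big|\frac1{u+1}-\frac1{u'+1}\Big|=\frac{|u-u'|\,(u+u'+1)}{uu'(u+1)(u'+1)}\ge2\omega.
\end{equation}
We may assume that $\omega=\omega_\ell$ and $s\le t_\ell$, so that $u+1\le3\ell$. Comparing fractional parts gives $|u-u'|\ge1/(2\ell^2)$. Since $u'\le u+|u-u'|$, we get $|u-u'|/u'\ge1/(2\ell^2(u+1))$. The middle term of \eqref{eq:gap} is therefore at least $1/(2\ell^2(u+1)^3)\ge2\omega_\ell$.

By \eqref{eq:gap} the intervals are disjoint. For points $x,x'$ in the two intervals,
\[
 |F(x,a)-F(x',a')|\le\Big|\frac1{u+1}-\frac1{u'+1}\Big|+\omega\le\Big|\frac1u-\frac1{u'}\Big|-\omega\le|x-x'|,
\]
and $|r(x)-r(x')|\le\omega\le|x-x'|$. Extend $r$ and $F$ by McShane's theorem, using the metric $L|x-x'|+|a-a'|$ for $F$, and truncate both to $[0,1]$.
\end{proof}

With $P(\cdot|x,a)$ the Dirac measure at $F(x,a)$ and a single observation, Assumption \ref{as} holds with $C_0=1$. Policies are then just sequences of actions.

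\subsection{Codes in the digits of the actions}

Let $\mathsf A=[0,1]^k$, and let $\tau>0$ attain the maximum in \eqref{eq:c}. For every sufficiently large integer $n$ define
\[
 t=\lfloor\tau n\rfloor,\qquad\theta=\alpha^{-t}e^{-n-n^{3/4}}\le e^{-n^{3/4}},\qquad q=\lceil e^{\sqrt n}\rceil,\qquad B=q+2,
\]
and $N_s=\lfloor\log(L^{t-1-s}/\theta)/\log B\rfloor-1$ for $0\le s<t$. Then
\begin{equation}\label{eq:margin}
 B^{-N_s-1}\ge\theta L^{s+1-t}.
\end{equation}
A \emph{position} is a triple $(s,e,p)$ with $s<t$, $e\in[k]$ and $p\in[N_s]$. Discard one if necessary, so that their number $m$ is odd, and identify them with $[m]$. We have $m=\Theta(n^{3/2})$ and
\begin{equation}\label{eq:count}
 m\log q=k\Big(t(n-\gamma t)+\frac{\lambda t^2}2\Big)+o(n^2)=\big(k\,c(\alpha,L)+o(1)\big)n^2.
\end{equation}

For $i=(s,e,p)$, define $z_i(a)\in[q]$ by taking the digit $\lfloor B^pa^{(e)}\rfloor\bmod B$ of the $e$-th coordinate of $a$, and replacing $0$ by $1$ and $q+1$ by $q$. An action sequence thus \emph{spells} the code whose entry at $i=(s,e,p)$ is $z_i(a_s)$. Conversely, each code $z\in[q]^m$ is spelled by its \emph{standard sequence}
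\[
 a_s^{(e)}=\sum_{p=1}^{N_s}z_{(s,e,p)}B^{-p}+B^{-N_s-1},
\]
with digit $1$ at a discarded position. For $1\le p\le N_s$, the fractional part of $B^pa_s^{(e)}$ lies in $[1/B,1-1/B]$. Hence the standard sequence satisfies, for $i=(s,e,p)$,
\begin{equation}\label{eq:far}
 \dist\big(a_s,\{a\mid z_i(a)=c\}\big)\ge B^{-N_s-1}\qquad\text{for all }c\ne z_i.
\end{equation}

Put $K=\lfloor\log n\rfloor$, and take $w,\delta,\psi,j$ from Theorem \ref{th:psd}. A \emph{clause} is a pair $(I,c)$ with $I\subset[m]$, $|I|=w$ and $c\in[q]^I$. Let $H$ be the number of clauses. Then
\begin{equation}\label{eq:small}
 \log H=O(\sqrt n\log^9n),\qquad\log(1/\delta)+\log(jm)=O(\log^{10}n).
\end{equation}
For large $n$ we can therefore give the clauses distinct indices $\ell$ in $[e^{n^{2/3}},e^{(n+1)^{2/3}})$. These satisfy $t\le\ell$ and $\theta\le\omega_\ell$. For the index $\ell$ of $(I,c)$, set $t_\ell=t$ and
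\[
 h_{\ell,s}(a)=\min\Big(\theta L^{s+1-t},\ \max_{i=(s,e,p)\in I}\dist\big(a,\{a'\mid z_i(a')=c_i\}\big)\Big),
\]
the maximum being over the positions in $I$ with time $s$.

The index ranges for different $n$ are disjoint. Put $t_\ell=0$ for all unused indices, among them $\ell=2$. Lemma \ref{lm:dyn} now defines a single POMDP.

Fix $n$. Write $x_{I,c}$ for the initial state of the clause $(I,c)$, and let $\mathsf X_n$ consist of these $H$ states and $x_2$. For a code $z$, define $g_z:\mathsf X_n\to\mathbb R$ by
\[
 g_z(x_{I,c})=\alpha^t\theta\,\mathbf 1_{\{z_I\ne c\}},\qquad g_z(x_2)=0 .
\]

\begin{lemma}\label{lm:value}
If $\mu$ is supported on $\mathsf X_n$, then $\phi^*(\mu)=\max_z\int g_z\,d\mu$.
\end{lemma}

\begin{proof}
Let an action sequence spell $z$. By \eqref{eq:reward}, its reward from $x_{I,c}$ is at most $\alpha^t\theta$, and is $0$ if $z_I=c$. Its reward from $x_2$ is $0$. So its reward is at most $g_z$ on $\mathsf X_n$. For the standard sequence, \eqref{eq:margin} and \eqref{eq:far} give equality.
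\end{proof}

\subsection{Proof of the lower bound}

The passage from lifts to factorizations below is that of \citet{yan} and \citet{gpt}; see \citet{bfps} for approximations.

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $\eps=e^{-n-2n^{3/4}}$, and let $\mathcal N=\{f_U\mid U\in\mathcal U\}$ be a semidefinite lift of size $R$ with $|\phi_{\mathcal N}-\phi^*|\le\eps$.

Step 1. For a table $\xi$, define a belief $\mu_\xi$ by
\[
 \mu_\xi(\{x_{I,c}\})=\frac{1+\psi_I\big((\xi_{i,c_i})_{i\in I}\big)}{2H},
\]
with the remaining mass at $x_2$. Since $\mathbf 1_{\{z_I\ne c\}}=1-\mathbf 1_{\{z_I=c\}}$, there is a number $C_\xi$, independent of $z$, with
\[
 \int g_z\,d\mu_\xi=C_\xi-\eta\,\psi(\xi_z),\qquad\eta:=\frac{\alpha^t\theta}{2H}.
\]
By Lemma \ref{lm:value} and $\psi\ge0$, we have $\phi_{\mathcal N}(\mu_\xi)\le C_\xi+\eps$.

A matrix of maximal rank in $\mathcal U$ has a range containing the ranges of all the others. Restricting to this range, we may assume that $\mathcal U$ contains a positive definite matrix. Strong semidefinite duality then gives a positive semidefinite $A_\xi$ and $b_\xi\ge0$ such that
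\[
 C_\xi+\eps-\int f_U\,d\mu_\xi=b_\xi+\tr(A_\xi U)\qquad\text{for all }U\in\mathcal U.
\]

Step 2. For every code $z$ there is $U_z\in\mathcal U$ with $f_{U_z}\ge g_z-2\eps$ on $\mathsf X_n$. Otherwise we could separate the convex set $\mathcal N|_{\mathsf X_n}$ from the orthant $g_z-2\eps+\mathbb R_+^{\mathsf X_n}$. The separating functional would be nonzero and nonnegative. After normalization it would be a belief $\mu$ with
\[
 \phi_{\mathcal N}(\mu)\le\int g_z\,d\mu-2\eps\le\phi^*(\mu)-2\eps,
\]
a contradiction.

Step 3. Combining the two steps,
\[
 \eta\,\psi(\xi_z)+3\eps=\tr(A_\xi U_z)+b_\xi+\sum_{x\in\mathsf X_n}\mu_\xi(\{x\})\big(f_{U_z}(x)-g_z(x)+2\eps\big).
\]
Each of the $H+2$ terms after the trace is a nonnegative function of $\xi$ times a nonnegative function of $z$. Append these factors as diagonal entries and divide by $\eta$. This gives a positive semidefinite factorization of $\psi(\xi_z)+3\eps/\eta$ of size at most $R+H+2$.

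By \eqref{eq:small}, $3\eps/\eta=6He^{-n^{3/4}}\le\delta$ for large $n$. Theorem \ref{th:psd}, \eqref{eq:small} and \eqref{eq:count} now yield
\[
 \log(R+H+2)\ge(1-o(1))\,m\log q=\big(k\,c(\alpha,L)-o(1)\big)n^2.
\]
As $\log H=o(n)$, the same bound holds for $\log R$.

For an arbitrary small $\eps$, take the largest $n$ with $\eps\le e^{-n-2n^{3/4}}$. Then $n\sim\log(1/\eps)$, and the theorem follows because $\Lambda_{\rm sdp}$ is nonincreasing.
\end{proof}

\noindent\textbf{Open Problem.} If $\mathsf A$ and $\mathsf Y$ are both finite, the full decision tree of depth $T$ is a convex network of size polynomial in $1/\eps$. Our example shows that a continuum of actions destroys this. We do not know whether a continuum of observations can do so when $\mathsf A$ is finite, or whether the term $k'/\gamma$ at the end of Section 3 is needed.

\section{Appendix}

The first lemma is a form of the observation of \citet{hl}.

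\begin{lemma}\label{lm:net}
The output of a convex network of size $R$ equals $\phi_{\mathcal N}$ for a linear lift $\mathcal N$ of size $R$.
\end{lemma}

\begin{proof}
Let $V_p$ be the output. Consider the vectors $(u_e)\ge0$ with
\[
 \sum_{e\in E_p}u_e=1,\qquad\sum_{e\in E_i}u_e=\sum_{i'>i}\sum_{e\in E_{i'}}b_{ei}u_e\quad(i<p),
\]
and let $\mathcal N$ consist of the corresponding functions $\sum_eu_ef_e$. For each such vector,
\[
 \sum_eu_e\int f_e\,d\mu\le\sum_i\sum_{e\in E_i}u_e\Big(V_i(\mu)-\sum_{i'<i}b_{ei'}V_{i'}(\mu)\Big)=V_p(\mu).
\]
Equality holds if, for $i=p,\dots,1$ in turn, we put all the prescribed mass of $E_i$ on a maximizing element.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:stab}]
For $s\le t$ and $y\in\mathsf Y^s$, let $G_{s,y}(x)$ be the expected reward at time $t$ when the process is in state $x$ at time $s$, with past observations $y$. Thus $|G_{s,y}|\le C_0$ and $G_{t,y}=r(\cdot,\pi_t(y))$. For $s<t$ and $a=\pi_s(y)$,
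\[
 G_{s,y}(x)=\int\sum_{y'}Q(y'|x',a)\,G_{s+1,yy'}(x')\,P(dx'|x,a).
\]
Let $l_s$ be the largest Lipschitz constant of the functions $G_{s,y}$. The integrand is $(C_0^2+l_{s+1})$-Lipschitz in $x'$ and $C_0^2$-Lipschitz in $a$. Hence $l_t\le C_0$ and $l_s\le L(C_0^2+l_{s+1})$. Since $L\ge1$, this gives $l_s\le C(t+1)L^{t-s}$ for every policy.

Now change only $\pi_s$, by at most $\delta_s$. Policies are functions of the observations alone, so this affects neither the law of $(X_s,Y_1,\dots,Y_s)$ nor the functions $G_{s+1,\cdot}$. It changes $G_{s,y}$ by at most $\big(C_0^2+C_0(C_0^2+l_{s+1})\big)\delta_s$ if $s<t$, and by at most $C_0\delta_t$ if $s=t$. Passing from $\pi$ to $\pi'$ one time step at a time proves the claim.
\end{proof}

\end{document}
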